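\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}

\begin{document}

\title{Dispensing Errors Can Save Superpolynomially Many Tests in Group Testing with a Limit of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chai, Rao and Zhang recently proposed a model of non-adaptive group testing with log-normal viral loads, equal-volume pooling, a limit of detection (LOD) and bounded dispensing errors. We study how many tests exact support recovery requires in this model, over all designs and decoders. The model parameters are fixed unless stated otherwise, and there are $k\le n^{1-\eta}$ positives among $n$ samples, with $k$ above a constant. Let $\delta\le 1/10$ be the error probability, $w$ the $\delta/k$ quantile of the load in units of the LOD, and $h$ the larger of $w$ and the maximal relative dispensing error. We prove lower and upper bounds of the form $n(n/k)^r h/w^2$. For bounded $r$ they agree within a factor $\mathcal O(\ln(n/\delta))$ when $k^{r-1}h$ is small (or $r=1$) and both $k$ and $k^rh$ are large compared with $\ln(1/\delta)$. Three consequences follow. For a fixed positive error level, $k\ge n^\eta$ and $\delta\ge n^{-\mathcal O(1)}$, the optimum is $\Theta(n^2\ln n/(kw^2))$. This disproves the published guarantees, although the published top-$k$ decoder attains the optimum when retuned. For $k=\lceil\ln^3n\rceil$ and $\delta=1/n$, perfect dispensing requires superpolynomially many tests, whereas any fixed positive error level brings the number down to $n^{2+o(1)}$. Finally, when $k$, $w$ and the error level are powers of $n$, the optimal exponent is an explicit sawtooth function of the precision.
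\end{abstract}

\section{Introduction}
Group testing identifies $k$ positives among $n$ samples by testing mixtures \cite{dorfman}. If a pool is positive exactly when it contains a positive sample, then $\mathcal O(k\ln n)$ non-adaptive tests suffice. This order survives random flips of the outcomes, at the price of a larger constant \cite{survey}. A real assay, however, responds to a concentration, and a positive sample can be diluted below its limit of detection (LOD).

Li, Chai, Rao and Zhang \cite{li} model this process directly. Loads are log-normal, every dispensed volume has a truncated Gaussian error, and a pool is positive when its mean load reaches the LOD. They propose score-based decoders and state that $\mathcal O(k\ln n)$ tests give exact recovery with arbitrarily small error probability. They also argue that dispensing errors increase the number of tests needed. They give no converse.

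Several related models have been analyzed. Hwang \cite{hwang} studied dilution in Dorfman's procedure, and later work handles it by capping the pool size \cite{gebhard,losc}. Damaschke \cite{damaschke} introduced concentration thresholds for samples that can be split, merged and diluted at will. Gerbner et al.\ \cite{gerbner} considered adaptive search with equal loads and a density threshold. Their count of the large pools needed to cover pairs of positives is a precedent for our lower bound. In threshold group testing the outcome depends on the number of positives in the pool \cite{hofstad,tran}. For a stochastic version, Chan et al.\ \cite{chan} cross random reference groups with the items to be classified, and we adapt that design. In these count-based models every positive has the same effect on a pool.

It is also well known that noise can help a threshold detector. This is called dithering or stochastic resonance \cite{gammaitoni}, and it is used in one-bit matrix completion \cite{davenport} and one-bit compressed sensing \cite{dirksen}. We are not aware of an earlier superpolynomial effect of this kind on the optimal number of group tests.

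Our starting point is that a log-normal load can lie below the LOD. Such a weak sample is visible only if other positives bring a pool almost exactly to the threshold. With equal volumes, this means that their loads, in units of the LOD, have a nearly integral sum. Subset sums of random numbers do form a very fine grid \cite{lueker}, but a fine grid needs large subsets, and a non-adaptive design pays a factor $n/k$ for each member. Dispensing errors blur the threshold, so smaller subsets suffice. The contributions of this paper are as follows.
\begin{enumerate}
\item We prove a lower bound for every non-adaptive design and decoder, at every error level from $0$ to $1/2$ (Theorem~\ref{thm:lower}). It shows that Theorems 1 and 2 of \cite{li} are false as stated.
\item We give a design with a linear-time decoder that does not use $k$ (Theorem~\ref{thm:upper}). When the required subsets have bounded size and the hypotheses of both theorems hold, it meets the lower bound within a logarithmic factor.
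\item For a fixed positive error level, polynomial $k$ and at most polynomially small error probability, we determine the optimum up to a constant factor. The top-$k$ decoder of \cite{li} attains it with suitable parameters (Theorem~\ref{thm:score} and Corollary~\ref{cor:fixed}).
\item For polylogarithmic $k\ge\ln^3 n$ and error probability $1/n$, we show that dispensing errors reduce the optimum from superpolynomial to $n^{2+o(1)}$ (Corollary~\ref{cor:sep}). We also find its exponent, apart from the jump points, under polynomial scalings (Corollary~\ref{cor:saw}).
\end{enumerate}

Section~\ref{sec:model} states the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, Section~\ref{sec:effect} compares error levels, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\textit{Notation:} $\II(\cdot)$ is the indicator function and $\Phi$ is the standard Gaussian distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and all subscripted constants, depend only on the parameters $\mu_0,\tau,\kappa,\eta$ introduced below.

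\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
We use the model of \cite{li}, with loads measured in units of the LOD. The support $\mathcal S$ is a uniformly random $k$-subset of $\{1,\dots,n\}$, and $x_j=0$ for $j\notin\mathcal S$. The positive loads are independent, with
\[
\ln x_j\sim\mathcal N(\mu_0,\tau^2),\qquad \tau>0.
\]
Their distribution function is $F$ and their density is $f$. In the notation of \cite{li}, $\mu_0=\mu_x\ln10-\ln\mathrm{LOD}$ and $\tau=\sigma_x\ln 10$.

Each transfer has relative volume $1+\epsilon\xi$, where $\epsilon=\epsilon_{max}\in[0,1/2]$ is the \emph{error level}. The variables $\xi$ are independent over all transfers, with density
\[
g(t)\propto e^{-\kappa^2t^2/2}\,\II(|t|\le1).
\]
Here $\kappa=\epsilon_{max}/\sigma_\epsilon$ is fixed, while $\epsilon$ may depend on $n$. A nonempty pool $\mathcal P$ is positive when its volume-weighted mean load is at least $1$. Equivalently, its \emph{margin}
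\begin{equation}\label{eq:margin}
Q=\sum_{l\in\mathcal P}(1+\epsilon\xi_l)(x_l-1)
\end{equation}
is nonnegative. Empty pools carry no information.

\subsection{Optimal Number of Tests}
Let $m^*$ be the least $m$ for which some non-adaptive design with $m$ pools and some decoder achieve $\PP(\hat{\mathcal S}\ne\mathcal S)\le\delta$. We set $m^*=\infty$ if there is none. Both may be randomized and may depend on all parameters, including $k$. Throughout, we assume
\begin{equation}\label{eq:standing}
k_0\le k\le n^{1-\eta},\qquad 0<\delta\le 1/10,
\end{equation}
where $\eta\in(0,1)$ is fixed and $k_0$ is a sufficiently large constant. In particular, $n$ is large and $k<\lfloor n/2\rfloor$.

The bounds are expressed through
\begin{equation}
w=F^{-1}(\delta/k),\qquad h=\max\{w,\epsilon\}.
\end{equation}
Thus $w$ is roughly the smallest load that a decoder cannot afford to miss. The Gaussian tail gives
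\begin{equation}\label{eq:w}
\ln(1/w)=(1+o(1))\,\tau\sqrt{2\ln(k/\delta)}
\end{equation}
as $k/\delta\to\infty$.

Put $K=e^{2\tau}$ and $v=F^{-1}(3\delta/k)$. Comparing densities shows that $\Phi(y-2)\le e^{-2}\Phi(y)$ for $y\le0$. Hence
\begin{equation}\label{eq:quant}
F(w/K)\le\frac{\delta}{7k},\qquad w\le v\le Kw.
\end{equation}
We take $k_0$ large enough that $v\le1/8$.

\section{Lower Bound for Arbitrary Designs}\label{sec:lower}
\subsection{Pools That Can Detect a Weak Sample}
Let $z$ be a load vector drawn from the model with $k-1$ positives. We ask which pools notice one more positive, of load $u\in(0,v]$. For a pool $\mathcal P$ of size $s$, let $Q$ be its margin under $z$, and put
\begin{gather*}
Z=\sum_{l\in\mathcal P}z_l,\qquad \Gamma(t)=\PP(Q\ge-t\mid z),\\
\varphi=\sum_{l\in\mathcal P}\bigl(z_l-1+\epsilon|z_l-1|\bigr).
\end{gather*}
Note that $\varphi$ is the largest possible value of $Q$.

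Suppose $j\in\mathcal P$ and $z_j=0$. Let $G_u$ be the probability that $\mathcal P$ is positive after $z_j$ is replaced by $u$. By \eqref{eq:margin},
\begin{equation}\label{eq:sandwich}
\Gamma(0)=G_0\le G_u\le\Gamma(2v).
\end{equation}
We call a pool \emph{sensitive} if it contains a zero of $z$ and $\Gamma(2v)>\Gamma(0)$. No other pool is affected by the extra positive. We measure the effect by the squared Hellinger distance
\[
H^2=\bigl(\sqrt{G_u}-\sqrt{G_0}\bigr)^2+\bigl(\sqrt{1-G_u}-\sqrt{1-G_0}\bigr)^2.
\]

\begin{lemma}\label{lem:sensitive}
Every sensitive pool of size $s$ satisfies the following.
\begin{enumerate}
\item[(a)] $Z\ge s/6$ and $|Z-s|\le Chs$.
\item[(b)] $H^2\le Cs(w/h)^2$.
\item[(c)] If $G_u>2G_0$, then $G_u\le12H^2$ and $|\varphi|\le Csw$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sensitive}.\end{proof}

The next lemma shows that sensitive pools are rare, whatever their size.

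\begin{lemma}\label{lem:rare}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Fix a pool of size $s$ and let $N$ be its number of positives under $z$. For $t>0$ and $\psi\in\{Z-s,\varphi\}$,
\[
\PP\bigl(N\ge r,\ Z\ge \tfrac s6,\ |\psi|\le t\bigr)\le e^{Cr^2}\,t\,(k/n)^r s^{-3}.
\]
\item[(b)] Let $\mathcal G$ be the event that every sensitive subset of the population contains at least $r$ positives of $z$. Then $\PP(\mathcal G^c)=0$ if $r=1$, and $\PP(\mathcal G^c)\le Ck^{r-1}h$ if $r\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:rare}.\end{proof}

\subsection{Necessary Number of Tests}
\begin{theorem}[Lower Bound]\label{thm:lower}
There are constants $c_1,C_1$ with the following property. Assume \eqref{eq:standing}, and let $r\ge1$ be an integer such that $r=1$ or $k^{r-1}h\le c_1$. Then
\begin{equation}\label{eq:lower}
m^*\ge e^{-C_1r^2}\,n\Bigl(\frac nk\Bigr)^{r}\frac{h}{w^2}\,\min\Bigl\{\ln n,\frac hw\Bigr\}.
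\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}\label{rem:false}
The case $r=1$ gives $m^*\ge cn^2/(kw)\ge cn^{1+\eta}$, which contradicts Theorems 1 and 2 of \cite{li}. To see this, fix the model parameters so that Lemma 1 of \cite{li} has an admissible $d_T$, as it does in their simulations. That lemma then allows a pooling probability $p=\Theta(1/n)$, and the two theorems assert that $\mathcal O(n\ln(n/\delta))$ tests suffice. Their proofs apply Bernstein's inequality to the contributions of different pools to a score. These contributions share the random loads, and they are independent only given $x$. The further step to $\mathcal O(k\ln n)$ uses $p=1/(2k+1)$, which that lemma does not allow for large $n$.
\end{remark}

\section{Decoding Algorithms}\label{sec:upper}
\subsection{Paired-Comparison Blind Recovery Algorithm}
Following the reference-group idea of \cite{chan}, we test each sample together with many random sets of $r$ other samples. A useful set has total load just below $r+1$. The decoder never has to find these sets. It compares two samples on the sets where their outcomes disagree, as in McNemar's test \cite{mcnemar}. Algorithm~\ref{alg} gives the procedure. It uses $m=nM$ pools, and decoding takes $\mathcal O(m)$ operations. Only the choice of $r$ and $M$ depends on $k$, $\epsilon$ and $F$.

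\begin{algorithm}
\caption{Paired-Comparison Blind Recovery}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $r,M$, and $\lambda=\ln(4n^2/\delta)$.
\ENSURE Estimated support $\hat{\mathcal S}$.
\STATE Split the samples into fixed halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and set $\hat{\mathcal S}\leftarrow\emptyset$;
\FOR{each half $\mathcal H$}
\STATE Draw independent uniform $r$-subsets $T_1,\dots,T_M$ of the other half;
\STATE For all $i\le M$ and $j\in\mathcal H$, test $T_i\cup\{j\}$ and record the outcome $y_{i,j}\in\{0,1\}$;
\STATE Compute $X_j=\sum_iy_{i,j}$ and choose $l\in\arg\min_{j\in\mathcal H}X_j$;
\STATE Compute $D_{j,l}=|\{i:y_{i,j}\ne y_{i,l}\}|$ for $j\in\mathcal H$;
\STATE Add to $\hat{\mathcal S}$ each $j\in\mathcal H$ with $X_j-X_l>\sqrt{2\lambda D_{j,l}}$;
\ENDFOR
\RETURN $\hat{\mathcal S}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Performance Guarantees}
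Fix the loads. Let $G_T(u)$ be the probability that a set $T$, pooled with one further sample of load $u$, tests positive. It is nondecreasing in $u$. A sample of load $u$ and a negative sample disagree on $T$, in one direction or the other, with probabilities
\[
\pi_+=G_T(u)(1-G_T(0)),\quad \pi_-=G_T(0)(1-G_T(u)).
\]
Put $c_0=\min\{1/(2K),1/(4g(0))\}$. We call an $r$-set $T$ \emph{good} if its members are positive and
\begin{equation}\label{eq:good}
-c_0h\le\sum_{l\in T}x_l-(r+1)<0.
\end{equation}
The next two lemmas show that disagreements favor the positive sample on every set, that good sets often produce a disagreement, and that there are many good sets.

\begin{lemma}\label{lem:sign}
There is a constant $c_2\le1$ such that, with $\beta=c_2w/(rh)$, every $r$-set $T$ and every $u\ge w/K$ satisfy
\[
\pi_+-\pi_-\ge\beta(\pi_++\pi_-).
\]
If $T$ is good, then also $\pi_+\ge1/8$.
\end{lemma}

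\begin{lemma}\label{lem:good}
There are constants $c_3,C_3$ with the following property. If
\begin{equation}\label{eq:cond}
\min\Bigl\{\frac k{r^4},\ \Bigl(\frac{c_3k}{r^2}\Bigr)^rh\Bigr\}\ge C_3\ln\frac1\delta,
\end{equation}
then with probability at least $1-\delta/4$ each half contains at least $(c_3k/r^2)^rh$ good $r$-sets.
\end{lemma}
\begin{proof}Both lemmas are proved in Appendix~\ref{app:good}.\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Assume \eqref{eq:standing}, and let the integer $r\ge1$ satisfy \eqref{eq:cond}. Then Algorithm~\ref{alg}, with a suitable $M$, has error probability at most $\delta$ and uses
\begin{equation}\label{eq:upper}
m\le(Cr^2)^r\,n\Bigl(\frac nk\Bigr)^r\frac h{w^2}\,\ln\frac n\delta
\end{equation}
tests.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
Suppose that a bounded $r$ satisfies the hypotheses of both theorems. Then \eqref{eq:lower} and \eqref{eq:upper} differ by a factor $\mathcal O(\ln(n/\delta))$. They differ by a constant factor if, in addition, $\epsilon\ge w\ln n$ and $\delta\ge n^{-\mathcal O(1)}$.
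\end{remark}

We can also give a valid guarantee for Algorithm 1 of \cite{li}. That algorithm puts each sample in each pool independently with probability $p$. A sample gains $a$ for each of its positive pools and loses $b$ for each negative one, and the $k$ highest scores are returned.

\begin{theorem}[Score-Based Decoder]\label{thm:score}
Assume \eqref{eq:standing}, and assume \eqref{eq:cond} with $r=1$. Let $p=1/n$ and $0<b\le ak/n$. Then the score-based decoder has error probability at most $\delta$ whenever
\[
m\ge C\,\frac{n^2\ln(n/\delta)}{kw^2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

\section{Effect of the Dispensing Errors}\label{sec:effect}
In this section $n\to\infty$, and the load distribution and $\kappa$ are fixed.

\subsection{A Fixed Error Level}
\begin{corollary}\label{cor:fixed}
Fix $\epsilon\in(0,1/2]$ and $A>0$. If $n^\eta\le k\le n^{1-\eta}$ and $n^{-A}\le\delta\le1/10$, then
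\[
m^*=\Theta\Bigl(\frac{n^2\ln n}{kw^2}\Bigr),
\]
and the decoder of Theorem~\ref{thm:score} attains this order.
\end{corollary}
\begin{proof}
By \eqref{eq:w}, $1/w\ge e^{c\sqrt{\ln n}}$. So for large $n$ we have $h=\epsilon$ and $h/w\ge\ln n$. Condition \eqref{eq:cond} holds with $r=1$ because $\ln(1/\delta)=o(k)$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:score}.
\end{proof}

In this range the errors are harmful. Indeed $w=n^{-o(1)}$, so for $\epsilon=0$ Theorem~\ref{thm:upper} applies with $r=1$ and gives $m^*=\mathcal O(n^2\ln n/(kw))$. The picture changes when $kw$ is small.

\subsection{A Superpolynomial Separation}
\begin{corollary}\label{cor:sep}
Let $\delta=1/n$, $k\ge\ln^3n$ and $\ln k=o(\sqrt{\ln n})$. Put $\rho=\tau\sqrt{2\ln n}/\ln k$, which tends to infinity.
\begin{enumerate}
\item[(a)] If $\epsilon=0$, then
\[
n^{(1-o(1))\rho}\le m^*\le n^{(3/2+o(1))\rho}.
\]
If also $\ln k/\ln\ln n\to\infty$, then $m^*=n^{(1+o(1))\rho}$.
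\item[(b)] If $\epsilon\in(0,1/2]$ is fixed, then $m^*=n^{2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:w}, $\ln(1/w)=(1+o(1))\rho\ln k$. Moreover, $\rho=o(\sqrt{\ln n})$, and both $k$ and $1/w$ are $n^{o(1)}$. Part (b) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} with $r=1$.

In part (a), $h=w$. For the lower bound take $r=1+\lfloor\ln(c_1/w)/\ln k\rfloor$. Then $r=(1+o(1))\rho$ and $e^{-C_1r^2}=n^{-o(1)}$. For the upper bound take
\[
r=\Bigl\lceil\frac{\ln(C_3w^{-1}\ln n)}{\ln(c_3k/\ln n)}\Bigr\rceil.
\]
The denominator is at least $(2/3-o(1))\ln k$, and it is $(1-o(1))\ln k$ under the extra assumption. In particular $r^2=o(\ln n)$, so \eqref{eq:cond} holds. The right side of \eqref{eq:upper} is $n^{(1+o(1))r}$.
\end{proof}

\begin{remark}
Large separations also occur for constant $k$ and $\delta$. Fix $R$ and $\epsilon>0$, let $k$ be a large constant, and put $\delta=e^{-\ln^3k}$. Then $\ln(1/w)$ is of order $\ln^{3/2}k$. Theorem~\ref{thm:lower} gives $m^*=\Omega(n^R)$ for perfect dispensing, while Theorem~\ref{thm:upper} gives $m^*=\mathcal O(n^2\ln n)$ at error level $\epsilon$.
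\end{remark}

\subsection{Dependence on the Precision}
\begin{corollary}\label{cor:saw}
Fix $\theta\in(0,1)$, $\gamma>0$ and $\nu\in[0,\infty]$. Let $k=\lfloor n^\theta\rfloor$ and $\epsilon=n^{-\nu}/2$, and choose $\delta=e^{-\Theta(\ln^2n)}$ so that $w=n^{-\gamma}$. Put $\nu'=\min\{\nu,\gamma\}$. If $\nu'/\theta$ is not a positive integer, then $m^*=n^{E+o(1)}$, where
\begin{equation}\label{eq:E}
E=1+(1-\theta)\Bigl(1+\Bigl\lfloor\frac{\nu'}{\theta}\Bigr\rfloor\Bigr)+2\gamma-\nu'.
\end{equation}
\end{corollary}
\begin{proof}
Here $h=\Theta(n^{-\nu'})$. Take $r=1+\lfloor\nu'/\theta\rfloor$. Then $r\theta>\nu'$, and either $r=1$ or $(r-1)\theta<\nu'$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} both apply.
\end{proof}

As dispensing becomes more precise, $E$ decreases with slope $1$ until $\nu$ reaches $\gamma$. However, it jumps up by $1-\theta$ whenever $\nu'$ passes a multiple of $\theta$, because one more positive must then be placed in the pool. Table~\ref{tab} shows an example.

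\begin{table}[h]
\centering
\caption{The exponent \eqref{eq:E} for $\theta=0.1$ and $\gamma=0.55$}\label{tab}
\begin{tabular}{c|cccccc}
$\nu$&$0$&$0.09$&$0.11$&$0.19$&$0.21$&$\infty$\\\hline
$r$&$1$&$1$&$2$&$2$&$3$&$6$\\
$E$&$3.00$&$2.91$&$3.79$&$3.71$&$4.59$&$6.95$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
In the model of \cite{li}, the cost of exact recovery is governed by samples below the LOD and by the number of other positives needed to reveal them. For $k\le n^{1-\eta}$ this cost is superlinear in $n$, and dispensing errors can either raise it or lower it superpolynomially.

These results are asymptotic. The constants are not useful at the size simulated in \cite{li}, where a positive lies below $\mathrm{LOD}=1$ with probability about $2.4\times10^{-4}$, and we do not dispute those simulations. Our lower bound concerns one round, equal nominal volumes and recovery of all positives. It does not cover adaptive testing, chosen volumes, or recovery of only the strong positives. The behavior at the jumps of \eqref{eq:E} remains open.

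\appendices
\section{Proof of Lemma~\ref{lem:sensitive}}\label{app:sensitive}
Since the pool is sensitive, some values of the errors give
\begin{equation}\label{eq:witness}
-1/4\le-2v\le Q<0.
\end{equation}

\emph{Part (a).} All volumes lie in $[1/2,3/2]$, so
\[
Z/2-3s/2\le Q\le3Z/2-s/2.
\]
With \eqref{eq:witness}, this gives $s/6\le Z<3s$. Also $|Q-(Z-s)|\le\epsilon(Z+s)\le4\epsilon s$. Hence $|Z-s|\le4\epsilon s+2v\le Chs$.

\emph{Part (b).} If $\epsilon\le w$, the claim follows from $H^2\le2$. So assume $h=\epsilon>w$. In \eqref{eq:witness}, the term of $Q$ belonging to $j$ is at most $-1/2$. The other terms therefore sum to at least $1/4$, and some $l\in\mathcal P$ has $z_l-1\ge1/(6s)$.

As a random variable, the term of $j$ has a density of total variation $2g(0)/\epsilon$. The term of $l$ has a density bounded by $6sg(0)/\epsilon$. Their convolution is therefore Lipschitz with constant $\Lambda=12g(0)^2s/\epsilon^2$. Adding the other independent terms preserves this property, so $\Gamma'$ is $\Lambda$-Lipschitz.

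We now use Glaeser's argument \cite{glaeser}. For all real $t$ and $y$,
\[
0\le\Gamma(t-y)\le\Gamma(t)-y\Gamma'(t)+\Lambda y^2/2.
\]
Taking $y=\Gamma'(t)/\Lambda$ gives $(\Gamma')^2\le2\Lambda\Gamma$. In the same way $(\Gamma')^2\le2\Lambda(1-\Gamma)$. Thus $\sqrt\Gamma$ and $\sqrt{1-\Gamma}$ are $\sqrt{\Lambda/2}$-Lipschitz. By \eqref{eq:sandwich}, $H^2\le4\Lambda v^2\le Cs(w/h)^2$.

\emph{Part (c).} If $G_u>2G_0$, then $H^2\ge(1-2^{-1/2})^2G_u\ge G_u/12$. By \eqref{eq:witness}, $\varphi\ge-2v$, so it remains to treat $\varphi>0$. In this case
\[
\varphi-Q=\sum_{l\in\mathcal P}\epsilon|z_l-1|\,\zeta_l,
\]
where the $\zeta_l$ are independent with density $g(\zeta-1)$ on $[0,2]$. Write $\Gamma(2v)=\PP(\varphi-Q\le\alpha\varphi)$ with $\alpha=1+2v/\varphi$, and substitute $\zeta_l=\alpha\zeta_l'$ in the integral. Since $\ln g$ is $\kappa^2$-Lipschitz on $[-1,1]$,
\[
\Gamma(2v)\le\alpha^se^{2\kappa^2s(\alpha-1)}\Gamma(0)\le e^{(1+2\kappa^2)2sv/\varphi}\,\Gamma(0).
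\]
On the other hand $\Gamma(2v)\ge G_u>2\Gamma(0)$. This forces $\varphi\le Csv\le Csw$. \qed

\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}
Let $q,N\ge1$ be integers, and let $U_1,\dots,U_N$ be independent with density $f$. Let $\psi$ be a function of these variables that increases in $U_1$ with slope at least $1/2$. We first show that
\begin{equation}\label{eq:window}
\PP\Bigl(|\psi|\le t,\ \sum_iU_i\ge\frac s6\Bigr)\le e^{Cq^2}\,t\,(N/s)^q.
\end{equation}
The indicator of the second event is at most
\[
(6/s)^q(1+U_1)^q(1+U_2+\dots+U_N)^q.
\]
Given $U_2,\dots,U_N$, the first event confines $U_1$ to an interval of length at most $4t$. For the log-normal law, $\sup_y(1+y)^qf(y)\le e^{Cq^2}$ and $\EE U_1^q\le e^{Cq^2}$. By convexity, $\EE(1+U_2+\dots+U_N)^q\le N^qe^{Cq^2}$. Integrating first over $U_1$ proves \eqref{eq:window}.

\emph{Part (a).} Both choices of $\psi$ have slope at least $1-\epsilon\ge1/2$ in each load. Condition on the positions of the positives and apply \eqref{eq:window} with $q=\lceil(r+3)/\eta\rceil$. The probability in question is at most
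\[
e^{Cq^2}\,t\,s^{-q}\,\EE[N^q\II(N\ge r)].
\]
The quantity $N^q\II(N\ge r)$ is at most the number of $(r+q)$-tuples of positives in the pool whose first $r$ entries are distinct. The pool has at most $s^d(r+q)^{r+q}$ tuples with exactly $d$ distinct entries. Each consists of positives with probability at most $(k/n)^d$. Summing over $r\le d\le r+q$ gives
\[
\EE[N^q\II(N\ge r)]\le e^{Cq^2}(sk/n)^r\max\{1,sk/n\}^q.
\]
Since $k/n\le n^{-\eta}\le s^{-\eta}$, the maximum is at most $s^{1-\eta}$. The total power of $s$ is thus at most $r-\eta q\le-3$. Finally $q\le Cr$.

\emph{Part (b).} By Lemma~\ref{lem:sensitive}(a), every sensitive pool contains a positive. This settles $r=1$. If $\mathcal G$ fails for $r\ge2$, then some $N\in[1,r-1]$ of the positives have a total load $Z$ with $Z\ge s/6$ and $|Z-s|\le Chs$ for some integer $s\ge1$. A union bound and \eqref{eq:window} with $q=3$ give
\begin{align*}
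\PP(\mathcal G^c)&\le\sum_{N=1}^{r-1}\frac{k^N}{N!}\sum_{s\ge1}Chs\,(N/s)^3\\
&\le Ck^{r-1}h.\tag*{\qed}
\end{align*}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following truncated second-moment bound.

\begin{lemma}\label{lem:change}
Let $P_0$ and $P_1$ be products of Bernoulli laws with parameters $p_{0,i}\le p_{1,i}$. Let $H_i^2$ be the squared Hellinger distance in coordinate $i$, and put
\[
I=\sum_iH_i^2,\qquad B=\sum_ip_{1,i}\,\II(p_{1,i}>2p_{0,i}).
\]
Then $P_1(\mathcal E)\le B+e^{3I}\sqrt{P_0(\mathcal E)}$ for every event $\mathcal E$.
\end{lemma}
\begin{proof}
In coordinate $i$, let $a_y$ and $b_y$ be the probabilities of the outcome $y$ under $P_0$ and $P_1$. Call $y$ regular if $b_y\le2a_y$. The outcome $0$ is always regular, so an irregular outcome occurs in some coordinate with $P_1$-probability at most $B$. For regular $y$ with $a_y>0$,
\begin{align*}
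b_y^2/a_y&=2b_y-a_y+(b_y-a_y)^2/a_y\\
&\le2b_y-a_y+6(\sqrt{b_y}-\sqrt{a_y})^2.
\end{align*}
For all other $y$ we have $2b_y-a_y\ge0$. The sum of $b_y^2/a_y$ over regular $y$ with $a_y>0$ is therefore at most $1+6H_i^2$. By the Cauchy--Schwarz inequality, the part of $\mathcal E$ on which all outcomes are regular has $P_1$-probability at most $\sqrt{P_0(\mathcal E)}\prod_i(1+6H_i^2)^{1/2}$.
\end{proof}

Suppose that $m$ is smaller than the right side of \eqref{eq:lower}. We show that every deterministic design and decoder has error probability at least $3\delta/2$. The randomized case follows by averaging.

Label the positives $1,\dots,k$ in random order, and condition on the $k$th load being $u\le v$. The first $k-1$ positives form a vector $z$ as in Section~\ref{sec:lower}. The position $J$ of the last one is uniform on the zeros of $z$, of which there are $n-k+1\ge n/2$. Choose $c_1$ so that Lemma~\ref{lem:rare}(b) gives $\PP(\mathcal G^c)\le1/20$.

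For a zero $j$ of $z$, let $I_j$ and $B_j$ be the quantities of Lemma~\ref{lem:change} for the outcome laws under $z$ and under $z$ with $z_j$ replaced by $u$. Only sensitive pools that contain $j$ contribute to them.

Consider a pool of size $s$. By Lemmas~\ref{lem:sensitive}(a) and~\ref{lem:rare}(a), the probability that it is sensitive and $\mathcal G$ holds is at most $e^{Cr^2}h(k/n)^rs^{-2}$. By Lemma~\ref{lem:sensitive}(b), it then contributes at most $Cs^2(w/h)^2$ to $\sum_jI_j$. Summing over the pools,
\begin{equation}\label{eq:EI}
\EE[I_J\II(\mathcal G)]\le e^{Cr^2}\frac mn\Bigl(\frac kn\Bigr)^r\frac{w^2}h.
\end{equation}
By Lemma~\ref{lem:sensitive}(c), the pool contributes to $\sum_jB_j$ only if also $|\varphi|\le Csw$, and it then contributes at most $Cs^2(w/h)^2$. Lemma~\ref{lem:rare}(a) with $\psi=\varphi$ now gives
\begin{equation}\label{eq:EB}
\EE[B_J\II(\mathcal G)]\le e^{Cr^2}\frac mn\Bigl(\frac kn\Bigr)^r\frac{w^3}{h^2}.
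\end{equation}
For $C_1$ large enough, \eqref{eq:EI} is at most $(\ln n)/240$ and \eqref{eq:EB} is at most $1/20$. By Markov's inequality,
\[
\PP\bigl(\mathcal G,\ I_J>(\ln n)/12\bigr)\le1/20.
\]

Let $\omega_j$ be the probability that the decoder outputs $\operatorname{supp}(z)\cup\{j\}$ when the true load vector is $z$. Then $\sum_j\omega_j\le1$, so $\EE\sqrt{\omega_J}\le\sqrt{2/n}$. If $I_j\le(\ln n)/12$, Lemma~\ref{lem:change} bounds the success probability given $z$ and $J=j$ by $B_j+n^{1/4}\sqrt{\omega_j}$. Hence the success probability given $u$ is at most
\[
\tfrac1{20}+\tfrac1{20}+\tfrac1{20}+\sqrt2\,n^{-1/4}\le\tfrac15 .
\]

One of the other $k-1$ loads is at most $v$ with probability at most $3\delta\le3/10$. So, with conditional probability at least $1/2$, the decoder fails and the $k$th load is the only one not exceeding $v$. Unconditionally, this event has probability at least $F(v)/2=3\delta/(2k)$. The corresponding events for the $k$ labels are disjoint and equally likely. The error probability is thus at least $3\delta/2$. \qed

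\section{Proofs of Lemmas~\ref{lem:sign} and~\ref{lem:good}}\label{app:good}
\subsection{Proof of Lemma~\ref{lem:sign}}
Let $Q$ be the margin of $T$ pooled with a negative sample, and let $\Gamma(t)=\PP(Q\ge-t)$. Put $t_0=w/(2K)$. Since volumes are at least $1/2$,
\[
G_T(0)=\Gamma(0),\qquad G_T(u)\ge\Gamma(t_0).
\]
If $\epsilon>0$, then $Q-\EE Q$ is a sum of independent symmetric log-concave variables, so it has a symmetric unimodal density. The term of the negative sample bounds this density by $g(0)/\epsilon$.

The first claim is trivial if $\pi_-=0$, which is always so when $\epsilon=0$. Otherwise $0<\Gamma(0)\le\Gamma(t_0)<1$. Since $Q$ can be negative, the total load of $T$ is less than $3(r+1)$, as in Appendix~\ref{app:sensitive}. Thus $|Q-\EE Q|\le4(r+1)\epsilon\le8rh$. Symmetry and unimodality then give
\[
\Gamma'\ge\frac{\min\{\Gamma,1-\Gamma\}}{8rh}\ge\frac{\Gamma(1-\Gamma)}{8rh}.
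\]
Integrating the derivative of $\ln(\Gamma/(1-\Gamma))$ over $[0,t_0]$, we obtain $\pi_+/\pi_-\ge e^{t_0/(8rh)}$. Therefore
\[
\frac{\pi_+-\pi_-}{\pi_++\pi_-}\ge\tanh\frac{t_0}{16rh}\ge\frac{c_2w}{rh}.
\]

If $T$ is good, then $-c_0h\le\EE Q<0$, so $\Gamma(0)\le1/2$. Also $c_0h\le c_0\epsilon+t_0$, so
\[
\Gamma(t_0)\ge\PP(Q-\EE Q\ge c_0\epsilon).
\]
The right side equals $1$ if $\epsilon=0$, and otherwise it is at least $1/2-c_0g(0)\ge1/4$. Hence $\pi_+\ge1/8$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}
We use Janson's lower-tail form of Suen's inequality.

\begin{lemma}[{\cite[Theorem 10]{janson}}]\label{lem:suen}
Let $(Y_i)$ be a finite family of indicators with a dependency graph $\sim$, meaning that disjoint subfamilies with no edge between them are independent. Put $\mu=\sum_i\EE Y_i$, $\Delta=\sum_{\{i,j\}:i\sim j}\EE Y_iY_j$ and $d=\max_i\sum_{j\sim i}\EE Y_j$. Then
\[
\PP\Bigl(\sum_iY_i\le\frac\mu2\Bigr)\le\exp\Bigl(-\min\Bigl\{\frac{\mu^2}{32\Delta+8\mu},\frac{\mu}{12d}\Bigr\}\Bigr).
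\]
\end{lemma}

Let $f_0=\min_{[1,3]}f>0$. We can generate each positive load by marking it with probability $2f_0/r$, drawing marked loads uniformly from $[1,1+2/r]$, and drawing the others from the remaining part of $f$. By the Chernoff bounds for hypergeometric and binomial variables, a given half contains at least $N=\lceil ck/r\rceil$ marked samples, except with probability $2e^{-ck/r}$. Condition on the positions and marks, and fix $N$ marked samples in this half. By \eqref{eq:cond}, $N\ge r$ if $C_3$ is large.

For each $r$-subset $T$ of these samples, let $Y_T$ indicate that $T$ is good. The total load of $T$ has a symmetric unimodal density on $[r,r+2]$. Since $c_0h\le1$, it follows that
\[
\pi:=\EE Y_T\ge c_0h/2.
\]
Given all loads of $T$ but one, $T$ is good with probability at most $rc_0h/2\le r\pi$. Hence $\EE Y_TY_{T'}\le r\pi^2$ for $T\ne T'$.

Join two sets if they intersect. Each set has at most $r\binom{N-1}{r-1}=\frac{r^2}N\binom Nr$ neighbors. With $\mu=\binom Nr\pi$, we get
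\[
d\le r^2\mu/N,\qquad\Delta\le r^3\mu^2/N.
\]
By Lemma~\ref{lem:suen}, there are more than $\mu/2$ good sets, except with probability $\exp(-c\min\{N/r^3,\mu\})$. For a suitable $c_3$,
\[
\mu/2\ge(N/r)^rc_0h/4\ge(c_3k/r^2)^rh.
\]
By \eqref{eq:cond} with $C_3$ large, the exceptional probabilities for the two halves sum to at most $\delta/4$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By \eqref{eq:quant} and Lemma~\ref{lem:good}, with probability at least $1-\delta/2$ all positive loads are at least $w/K$ and both halves contain the stated number of good sets. Fix such a load vector.

For distinct $j,l$ in one half, say that $j$ \emph{beats} $l$ if $X_j-X_l>\sqrt{2\lambda D}$, where $D=D_{j,l}$. Condition on $T_1,\dots,T_M$ and on the set of indices $i$ with $y_{i,j}\ne y_{i,l}$. Then $X_j-X_l$ is a sum of $D$ independent signs.

If $j$ is negative, each sign has nonpositive mean, because $G_T$ is nondecreasing. By Hoeffding's inequality, $j$ beats $l$ with probability at most $e^{-\lambda}$.

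If $j$ is positive and $l$ is negative, each sign has mean at least $\beta$, by Lemma~\ref{lem:sign}. So
\[
X_j-X_l\ge\beta D-\sqrt{2\lambda D}
\]
except with probability $e^{-\lambda}$. When this holds and $D>8\lambda/\beta^2$, the sample $j$ beats $l$.

Given only the loads, $D$ is binomial. By Lemmas~\ref{lem:sign} and~\ref{lem:good}, its mean is at least $M(c_3k/r^2)^rh/(8n^r)$. Choose
\[
M=\Bigl\lceil128\Bigl(\frac{r^2n}{c_3k}\Bigr)^r\frac{\lambda}{h\beta^2}\Bigr\rceil.
\]
The mean is then at least $16\lambda/\beta^2$, and the Chernoff bound gives $\PP(D\le8\lambda/\beta^2)\le e^{-\lambda}$.

Take a union bound over ordered pairs. Except with probability $2n^2e^{-\lambda}=\delta/2$, no negative beats any sample, and every positive beats every negative in its half. Each half contains a negative, so its lowest-scoring sample is negative, and the output is $\mathcal S$. Finally, $1/(h\beta^2)=r^2h/(c_2w)^2$ and $r^2\le4^r$, so $m=nM$ satisfies \eqref{eq:upper}. \qed

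\section{Proof of Theorem~\ref{thm:score}}\label{app:score}
Rescale so that $a=1$, and fix a load vector as in Appendix~\ref{app:upper} with $r=1$. Given the loads, the pools and their outcomes are independent and identically distributed.

Fix a positive $j$ and a negative $l$. Let $A_j$ and $A_l$ indicate their membership in a given pool. Let $T$ be the set of its other members and $y$ its outcome. This pool adds
\[
V=(A_j-A_l)\bigl((1+b)y-b\bigr)\in[-1,1]
\]
to the difference of their scores. With $W=\EE[G_T(x_j)-G_T(0)]$,
\[
\EE V=p(1-p)(1+b)W.
\]

The integrand in $W$ is nonnegative. If $T$ is a good singleton, the integrand equals $\pi_+-\pi_-\ge\beta/8$, by Lemma~\ref{lem:sign}. The half not containing $j$ has at least $c_3kh$ good singletons, and each equals $T$ with probability $p(1-p)^{n-3}\ge1/(en)$. Thus $W\ge ckw/n$.

Next, $G_T(0)=0$ unless $T$ contains a positive, so $\EE G_T(0)\le k/n$. Since also $b^2\le k/n$,
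\begin{align*}
\EE V^2&\le p\bigl(\EE G_T(x_j)+\EE G_T(0)+2b^2\bigr)\\
&\le p(W+4k/n).
\end{align*}
By Bernstein's inequality, the score of $j$ fails to exceed that of $l$ with probability at most
\[
\exp\Bigl(-\frac{cmpW^2}{W+k/n}\Bigr)\le\exp\Bigl(-\frac{cmkw^2}{n^2}\Bigr).
\]
For the stated $m$ this is at most $\delta/(2n^2)$. A union bound over pairs, together with the probability $\delta/2$ excluded at the start, completes the proof. \qed

\end{document}
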